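# Duality of Estimation and Control Beyond Partially Nested Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transposing a linear plant and reversing its information graph exchanges distributed control with distributed estimation, and preserves the cost of linear strategies. We determine when it preserves the optimal cost over all strategies, for finite linear quadratic Gaussian teams whose information pattern is a partial order. The two optimal costs agree for every plant if and only if the structure is partially nested. The answer changes when many independent copies of the plant are controlled jointly. The limiting costs per copy agree for every plant if and only if the signaling links are *serial*: for each link, every controller knows the sender's information or has its own known to the receiver, and the receivers are totally ordered. This class contains dynamic problems with arbitrarily many signaling links, in which linear strategies are not optimal. Every other structure loses duality on a subteam of three or four controllers.

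**Keywords:** Distributed Estimation and Control, Duality, Signaling, Team Decision Theory.

## I. Introduction

### A. Background

Kalman's duality turns a control problem into an estimation problem by transposition. Gattami and Mitter [1] extended it to partially nested systems over graphs, where the dual problem lives on the reversed graph. Two facts lie behind their theorem. Transposition preserves the norm of a linear closed loop, and linear strategies are optimal under partial nestedness [2]. Later explicit solutions, such as [3], [4], stay within this class.

Outside it, controllers can signal through the plant. Nonlinear strategies may then beat linear ones [5], even by an unbounded factor [6]. A nonlinear strategy has no transpose, so the argument of [1] says nothing about the optimal cost.

Grover and Sahai [7] approached Witsenhausen's problem by controlling many copies jointly, using dirty-paper coding [8]. Their bounds were sharpened in [9], and Choudhuri and Mitra [10] characterized the limit for that problem by a Gaussian coding scheme. Reversal of networks has also been studied in communication. It preserves linear codes [11] and relates the Gaussian broadcast and multiple access channels [12], but it can destroy the solvability of a nonlinear network coding problem [13]. We know of no earlier duality theorem for the optimal cost of teams with signaling.

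### B. Contribution

We classify the structures on which duality holds for every plant, among finite teams with partially ordered information.

- For a single copy of the plant, they are exactly the partially nested structures (Theorem 1). This is a converse to the duality in [1].
- For the limiting cost per copy, they are exactly the serial structures (Theorem 2). No rank conditions are imposed on the plant.

The second statement is the main result. For two nodes connected with delays, it says that duality survives when communication is one step slower than the plant in one direction, and fails for some time-varying plant under any larger deficit.

For sufficiency, we find a family of nonlinear strategies that can be transposed, and show that it is optimal on serial structures. The coding for one link is of the kind used in [7], [10], and its optimality extends [10]. Our change of covariances is a relative of the one in [12]. For necessity, we show that every nonserial structure contains one of four obstructions, up to duality.

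### C. Notation

We write $h$, $I(\cdot\,;\cdot)$ and $\mathsf D$ for differential entropy, mutual information and relative entropy, in nats. The Euclidean and Frobenius norms are $|\cdot|$. When $n$ copies are considered, a symbol stands for the stacked vector of all copies, and
$$\langle u,v\rangle=\tfrac1n\mathbf E\,u^Tv,\qquad \|v\|^2=\langle v,v\rangle .$$
In examples, all disturbances are independent standard Gaussians, scalar unless stated otherwise.

## II. Gaussian Inequalities and Coding

**Proposition 1.**

1. Let $m\sim\mathcal N(0,I_n)$ be independent of $c$. Then $\|m-g(c,y)\|^2\ge \exp(-2I(m;y|c)/n)$ for all $g$. Hence $\|\mathbf E[m|c,y]\|^2\le 2I(m;y|c)/n$.
2. Let $e\sim\mathcal N(0,I_k)$ be independent of $(t,c)$, and let $V=\mathbf E|t-\mathbf E[t|c]|^2$. Then $I(t;t+e|c)\le\frac k2\log(1+V/k)\le V/2$.
3. Let the coordinate pairs of $(a,b)$ be independent and jointly Gaussian with correlation $\rho$. If $g(a)$ has mean zero, then $\|g-\mathbf E[g|b]\|^2\ge(1-\rho^2)\|g\|^2$.
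4. A law $\mu$ can be coupled to $\gamma=\mathcal N(t,\tau I)$ with mean square distance at most $2\tau\mathsf D(\mu\|\gamma)$.

*Proof.* See [14] for 1 and 2. Part 3 is Gebelein's inequality [15], which follows from the Hermite expansion. Part 4 is Talagrand's inequality [16]. ∎

**Proposition 2.** Let $q$ have conditional density $f(\cdot|X)$, let $Y$ be a function of $(X,q)$, and let $v(q,Y)$ be square integrable. Suppose that for some conditional density $g(\cdot|Y)$, the variable $\log(f(q|X)/g(q|Y))$ is integrable with negative mean. Take $n$ independent copies of $X$. With common randomness:

- a party that knows the densities $f(\cdot|X_t)$ can choose $q_1,\dots,q_n$ so that the pairs $(X_t,q_t)$ are independent with the given law;
- a party that knows $Y_1,\dots,Y_n$ can produce a bounded $\hat v$ with $\|\hat v-v\|\to0$ as $n\to\infty$.

*Proof.* The conditional Poisson matching lemma [17, Lemma 2] gives such a choice of $q$, together with an estimate $\hat q$ whose error probability is at most
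$$\mathbf E\min\Big\{1,\prod_t f(q_t|X_t)/g(q_t|Y_t)\Big\}.$$
This tends to zero by the law of large numbers. Clip each coordinate of $v(\hat q_t,Y_t)$ to $[-L,L]$, and let $L$ grow slowly with $n$. ∎

**Proposition 3.** Let $A,B\succeq0$, $X\succ0$ and $N$ be square matrices of one size, with $\det(B+NXN^T)<\det X$. For every $\eta>0$ there is $X'\succ0$ with
$$\det(A+N^TX'N)<\det X',\qquad \mathbf{Tr}\,BX'\le\mathbf{Tr}\,AX+\eta .$$

*Proof.* By adding a small multiple of $I$ to $A$ and $B$, we may assume that both are positive definite. Put $Z=B^{-1/2}NA^{-1/2}$ and $S=A^{1/2}XA^{1/2}$. Choose an orthogonal $U$ with $ZZ^T=UZ^TZU^T$, and let $X'=B^{-1/2}USU^TB^{-1/2}$. Both traces equal $\mathbf{Tr}\,S$, and
$$\frac{\det(B+NXN^T)}{\det X}=\det A\,\det B\,\det(S^{-1}+Z^TZ)=\frac{\det(A+N^TX'N)}{\det X'}.\qquad∎$$

## III. Teams over Graphs

A *structure* is a finite set of controllers with a partial order $\preceq$ and a relation $\to$, such that the union of $\prec$ and $\to$ has no directed cycle. A *plant* $P$ on it is
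$$y=Cw+Du,\qquad z=Ew+Fu,\qquad w\sim\mathcal N(0,I).$$
Each controller $k$ has a measurement block $y_k$ and an action block $u_k$, of any finite dimensions, and $D_{ji}=0$ unless $i\to j$. A strategy consists of Borel maps
$$u_k=\gamma_k(y_l:l\preceq k)$$
with $u$ square integrable. A station that acts at several times is a chain of controllers.

Let $J(P)$ be the infimum of $\mathbf E|z|^2$. Let $P^n$ consist of $n$ independent copies, with each controller handling its blocks in all copies. By subadditivity,
$$\bar J(P):=\lim_n J(P^n)/n=\inf_n J(P^n)/n .$$
Common randomness does not lower these costs, since a favorable realization can be fixed.

The *dual structure* reverses both relations. The *dual plant* $P^T$ is given by
$$C\leftrightarrow F^T,\qquad D\leftrightarrow D^T,\qquad E\leftrightarrow E^T .$$
It has one disturbance for each output of $P$, and one output for each disturbance. A linear strategy $u=Ky$ has the closed loop $E+FK(I-DK)^{-1}C$. Its transpose is the closed loop of $K^T$ on $P^T$, as in [1].

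**Definition 1.** A *signaling link* is a pair $i\to j$ with $i\not\prec j$. We call $i$ its *sender* and $j$ its *receiver*. A structure is *partially nested* if it has no signaling link. It is *serial* if:

- **(S1)** for every signaling link $i\to j$, every controller $k$ satisfies $k\preceq j$ or $k\succeq i$;
- **(S2)** any two receivers are comparable.

**Proposition 4.** The signaling links $i_a\to j_a$, $a=1,\dots,m$, of a serial structure can be numbered so that
$$j_a\prec j_b,\qquad i_a\prec i_b,\qquad i_a\prec j_b\qquad(a<b).$$
No sender is a receiver, and the dual structure is serial.

*Proof.* By (S1), the sets $\{k\preceq j_a\}$ and $\{k\succeq i_a\}$ are complementary. Hence $j_a\preceq j_b$ if and only if $i_a\preceq i_b$, and distinct links have distinct senders and distinct receivers. Number the links using (S2).

For $a<b$ we have $i_a\not\succeq i_b$, so $i_a\preceq j_b$. Equality would give the cycle $j_b\prec i_b\to j_b$. Also, $i_b=j_a$ would give $i_a\prec j_a$. Finally, (S1) is self-dual, and the senders form a chain. ∎

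A plant on a subset of the controllers extends to the whole structure by zero blocks. This changes neither its costs nor those of its dual. Counterexamples may therefore be built on subteams.

## IV. Duality Results

### A. One Copy

**Theorem 1.** For any structure, the following are equivalent:

1. it is partially nested;
2. $J(P^T)=J(P)$ for every plant;
3. there is a finite $c$ with $J(P^T)\le cJ(P)$ for every plant.

*Proof.* Under 1, linear strategies achieve the infimum. This is the result of [2], and for singular plants it is the case $m=0$ of Theorem 3 below. Thus 1 implies 2, which implies 3.

Suppose that $1\to2$ is a signaling link, and take Witsenhausen's plant
$$y_1=\sigma s,\qquad y_2=\sigma s+u_1+e,\qquad z=(ku_1,\ \sigma s+u_1+u_2).\tag{1}$$
As in [6], let controller 1 move $\sigma s$ to the nearest point of $k^{-1/2}\mathbb Z$, and let $-u_2$ be the point of this lattice nearest to $y_2$. The cost is at most
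$$k/4+4\,\mathbf E[e^2;\ |e|\ge k^{-1/2}/2].$$
It tends to zero with $k$, uniformly in $\sigma$.

The dual has disturbances $(a,b)$. Controller 2 sees $b$ and produces $x=b+u_2$, and controller 1 sees $x+ka$. The cost is
$$\mathbf E(x-b)^2+\sigma^2\,\mathbf E(x+u_1)^2.\tag{2}$$
Let $x'$ be an independent copy of $x$, let $\phi$ be the density of $ka$, and let $p\le\phi(0)$ be the density of $x+ka$. Then
$$\mathbf E(x+u_1)^2\ge\tfrac12\mathbf E\Big[(x-x')^2\!\int\frac{\phi(y-x)\phi(y-x')}{p(y)}dy\Big]\ge\tfrac1{2\sqrt2}\mathbf E\Big[(x-x')^2\exp\Big(-\frac{(x-x')^2}{4k^2}\Big)\Big].$$
Fix $k$, let $\sigma\to\infty$, and take strategies of cost at most 1. Then $\mathbf Ex^2\le4$, and the display forces $x-x'\to0$ in probability. By uniform integrability, $\mathbf E\,xb=\mathbf E(x-x')b\to0$. Hence $\liminf J(P^T)\ge1$, and 3 fails. ∎

### B. Many Copies

**Theorem 2.** A structure satisfies $\bar J(P^T)=\bar J(P)$ for every plant if and only if it is serial.

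Sufficiency is proved in Section V and necessity in Section VI.

**Remark.** The structure of (1) is serial, and (2) is a rescaled problem of the form (1). So the many-copy Witsenhausen cost satisfies
$$\bar J(k,\sigma)=k^2\sigma^2\,\bar J(1/\sigma,1/k).$$
The proof of Theorem 1 shows that the one-copy cost violates this identity by arbitrarily large factors.

### C. Interconnected Systems with Delays

Let each node $v$ of a finite network act at times $0,\dots,T$. Let $d(v,v')$ be the shortest communication delay from $v$ to $v'$, with $d(v,v)=0$ and $d\ge1$ otherwise. Let $p(v,v')\ge1$ be the delay through the plant. Delays are integers or infinite. Put
$$(v,t)\preceq(v',t')\iff t'-t\ge d(v,v'),\qquad (v,t)\to(v',t')\iff t'-t\ge p(v,v').$$
Plants may be time varying. For a time-invariant system started at rest, the dual is the transposed system on the reversed graph, after reversing time.

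**Corollary 1.** The equality $\bar J(P^T)=\bar J(P)$ holds for all horizons and plants if and only if either $p\ge d$ everywhere, or exactly one ordered pair $(a,b)$ has $p(a,b)<d(a,b)$ and
$$d(a,v)+d(v,b)=p(a,b)+1\quad\text{for every node }v.\tag{3}$$

*Proof.* Two such pairs give, for large $T$, two receivers or two senders at different nodes and the same time. These are incomparable, so the structure is not serial.

Suppose there is one pair, and write $p=p(a,b)$. The links $(a,t)\to(b,t+p)$ satisfy (S1) for all $t,T$ exactly when, for each $v$, no integer lies strictly between $t+p-d(v,b)$ and $t+d(a,v)$. By the triangle inequality, this is (3). Under (3) we have $d(a,b)=p+1$, so there are no other signaling links, and all receivers lie at node $b$. ∎

## V. The Optimal Strategies for Serial Structures

### A. Coded Strategies

If $k\prec l$, every controller that sees $y_l$ can compute $u_k$, and can add or subtract $D_{lk}u_k$. Setting these blocks to zero therefore preserves $J(P^n)$, and this operation commutes with transposition. We also discard signaling links whose block of $D$ is zero, which leaves the structure serial. From now on, the nonzero blocks of $D$ are exactly the $D_{j_ai_a}$.

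Enlarge the plant as follows, for each link $a$:

- add a disturbance $\xi^a$, measured by $i_a$;
- add an action $q^a$ of $i_a$, measured exactly by $j_a$;
- add an action $\varepsilon^a$ of $j_a$, which is also a new output.

These three vectors have a common, arbitrary dimension.

**Definition 2.** A *coded strategy* is a linear strategy for the enlarged plant, together with matrices $X_a\succ0$, that satisfies the conditions below. Here $T$ is the closed loop from $(w,\xi)$ to $(z,\varepsilon)$.

1. The strategy's gains from $\xi^a$ to $q^a$, and from $q^a$ to $\varepsilon^a$, are identity matrices.
2. $T_{\varepsilon^a\xi^b}=0$ for $a\ne b$.
3. If the $\xi^a\sim\mathcal N(0,X_a)$ are independent of each other and of $w$, then $\det\mathrm{Cov}(\varepsilon^a)<\det X_a$.

Let $\Phi(P)$ be the infimum of $\mathbf E|z|^2$ over coded strategies, under the law in 3.

One should think of $q^a$ as a codeword, $\xi^a$ as quantization noise, and $\varepsilon^a$ as the receiver's error in predicting the codeword.

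**Theorem 3.** On a serial structure, $\bar J(P)=\Phi(P)$.

*Proof.* **Step 1: $\bar J\le\Phi$.** Fix a coded strategy and apply Proposition 2 to the links in order, with independent common randomness for each. For link $a$, take $X=(w,\xi^1,\dots,\xi^{a-1})$, and let $Y$ be the receiver's enlarged information other than $q^a$. By Proposition 4, $Y$ is a function of $(X,q^a)$.

By condition 1, the sender knows $q^a-\xi^a$ before choosing $q^a$, and $q^a-\varepsilon^a$ is a function of $Y$. Let $f$ and $g$ be the Gaussian densities with these two means, and with covariances $X_a$ and $\mathrm{Cov}(\varepsilon^a)+\eta I$. For small $\eta$, condition 3 gives $\mathbf E\log(f/g)<0$.

Every controller other than $j_a$ that uses $\xi^a$ or $q^a$ is $\succeq i_a$, by (S1). It can repeat the sender's computation exactly. Thus only the receivers' actions are approximated. They enter no measurement, so errors do not propagate, and the cost per copy converges to that of the coded strategy.

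**Step 2: nondegenerate measurements.** It remains to prove $\Phi(P)\le J(P^n)/n$. Let $P_\delta$ add independent noise of covariance $\delta^2I$ to all measurements. Removing this noise from a coded strategy can only decrease the cost and each $\mathrm{Cov}(\varepsilon^a)$. Hence $\Phi(P)\le\Phi(P_\delta)$.

On the other hand, the maps of a strategy can be replaced by bounded continuous $L^2$ approximations, one at a time in reverse causal order, with arbitrarily small change in cost. Dominated convergence then gives $\limsup_{\delta\to0}J(P_\delta^n)\le J(P^n)$. We may therefore assume that $C$ has full row rank.

**Step 3: one entropy inequality per link.** Fix a strategy for $P^n$, and put $Y_k=(C_lw)_{l\preceq k}$. For a signaling link $i\to j$, write
$$o=(C_lw)_{l\prec j},\quad x=C_iw,\quad c=C_jw,\quad y=c+D_{ji}u_i,\quad u_\prec=(u_k)_{k\prec j}.$$
By (S1), $l\prec i$ implies $l\prec j$, and $k\succ j$ implies $k\succ i$. Induction in causal order now gives two facts. If $k$ is not a receiver, $u_k$ is a function of $Y_k$. For each link, $u_\prec$ is a function of $o$, $u_i$ is a function of $(o,x)$, and $u_j$ is a function of $(o,y)$.

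Let $\Sigma$ be the second moment matrix of $(w,u)$, averaged over the copies. A Gaussian vector with covariance $\Sigma$ has the following property.

**(L)** If $k$ is not a receiver, $\mathbf E[u_k|w]$ is linear in $Y_k$. For each link, $\mathbf E[u_j|w]$ is linear in $(o,x,c)$.

Indeed, in the original system the part of $w$ orthogonal to the listed variables is independent of the action.

Write $h_\Sigma$ for entropies of this Gaussian vector, and define for each link
$$G(\Sigma)=h_\Sigma(y|o,u_\prec)+h_\Sigma(x|o,u_\prec,y,u_j)-h_\Sigma(x,c|o).$$
The last term is finite and depends only on $C$. In the original system, $y-c$ is a function of $(o,x)$, so
$$n\,h_\Sigma(x,c|o)=h(x,y|o)=h(y|o,u_\prec)+h(x|o,u_\prec,y,u_j).$$
The Gaussian maximum entropy bound, applied to the linear regression residuals, gives $G(\Sigma)\ge0$.

The function $G$ is concave, because Schur complements are matrix concave and $\log\det$ is increasing and concave. Also $G(I)>0$, since $D_{ji}\ne0$. Replace $\Sigma$ by $(1-\theta)\Sigma+\theta I$ with small $\theta>0$. This preserves (L), changes the cost arbitrarily little, and gives $\Sigma\succ0$ and $G(\Sigma)>0$ for every link.

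**Step 4: realizing $\Sigma$.** All variables are now Gaussian. The residual $\eta=u-\mathbf E[u|w]$ is independent of $w$ and has nonsingular covariance. Partition the controllers into $B_0,\dots,B_m$ by requiring
$$B_0\cup\dots\cup B_{a-1}=\{k:k\prec j_a\},\qquad a=1,\dots,m.$$
For $a\ge1$, Proposition 4 gives $i_a,j_a\in B_a$. Every member of $B_a$ other than $j_a$ is $\succeq i_a$ and is not a receiver. Let $\xi^a$ be the innovation of $(\eta_k)_{k\in B_a}$ given the earlier blocks.

Fix link $a$, written $i\to j$, and put $O=(o,\xi^0,\dots,\xi^{a-1})$. By (L), $O$ is linearly equivalent to $(o,u_\prec)$. Substituting $c=y-D_{ji}u_i$ in (L) gives
$$u_j=\Lambda x+\Lambda' y+\zeta+(\text{linear in }O),\qquad \zeta=\xi^a_j-\Lambda'D_{ji}\xi^a_i .$$
Let $\xi'$ consist of the components of $\xi^a$ other than $\xi^a_j$. After an invertible change of coordinates, $\xi^a=(\zeta,\xi')$. Let $\Gamma$ be the coefficient of $x$ in $\mathbf E[\xi'|O,x,y,u_j]$, and define
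$$q^a=(\zeta+\Lambda x,\ \xi'-\Gamma x),\qquad \varepsilon^a=q^a-\mathbf E[q^a|O,y].$$

Given $(O,y)$, the first component of $q^a$ is equivalent to $u_j$. The second is linear in $(O,y,u_j)$, up to a residual independent of $(O,x,y,u_j)$. Hence
$$h(x,y,q^a|O)=h(y|O)+h(\varepsilon^a)+h(x|O,y,u_j).$$
Given $O$, the map $(x,\xi^a,c)\mapsto(x,q^a,y)$ is unit triangular. So the left side also equals $h(x,c|o)+h(\xi^a)$. Therefore
$$h(\xi^a)-h(\varepsilon^a)=G(\Sigma)>0,$$
which is condition 3. Condition 2 holds because $\varepsilon^a$ is independent of $O$ and does not involve $\xi^b$ for $b>a$. Condition 1 holds by construction.

It remains to check that the information is available. Suppose first that everyone knows $\xi^0$. Whenever $j_b\prec k$, we have $i_b\prec k$, so controller $k$ can subtract the signal from $y_{j_b}$. Thus a nonreceiver $k\in B_a$ obtains $Y_k$ linearly. It also measures $\xi^1,\dots,\xi^a$, and can form $u_k$. The sender can form $q^a$. The receiver has $(O,y,q^a)$, and can form $u_j$ and $\varepsilon^a$.

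Finally, set $\xi^0=0$. This removes an independent term from $z$ and leaves each $\varepsilon^a$ unchanged. We obtain a coded strategy whose cost is at most that of $\Sigma$. ∎

### B. Transposing a Coded Strategy

**Theorem 4.** On a serial structure, $\Phi(P^T)=\Phi(P)$.

*Proof.* The transpose of the enlarged plant is the enlargement of $P^T$, with senders and receivers exchanged. Take a coded strategy for $P$ and transpose its gain matrix. The two identity blocks in condition 1 exchange places. The closed loop becomes $T^T$, so condition 2 persists.

Put
$$A_a=T_{z\xi^a}^TT_{z\xi^a},\qquad B_a=T_{\varepsilon^aw}T_{\varepsilon^aw}^T,\qquad N_a=T_{\varepsilon^a\xi^a}.$$
The original cost is $|T_{zw}|^2+\sum_a\mathbf{Tr}\,A_aX_a$, and condition 3 reads $\det(B_a+N_aX_aN_a^T)<\det X_a$.

With covariances $X_a'$, the transposed strategy has cost $|T_{zw}|^2+\sum_a\mathbf{Tr}\,B_aX'_a$, and needs $\det(A_a+N_a^TX'_aN_a)<\det X'_a$. Proposition 3, applied to each link, gives $\Phi(P^T)\le\Phi(P)$. Symmetry gives equality. ∎

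Theorems 3 and 4 prove sufficiency in Theorem 2.

## VI. Structures Without Duality

### A. Four Obstructions

Every nonserial structure, or its dual, contains one of the following subteams. The middle column lists all order relations within the subteam.

| Type | Order | Links used |
|---|---|---|
| A | none among $1,2,3$ | $1\to2$ |
| B | $2\prec3$ | $1\to2$ |
| C | $1\prec3$ | $1\to2\to3$ |
| D | $1\prec3$, $2\prec4$ | $1\to4$, $2\to3$ |

Suppose first that (S1) fails for a link $1\to2$ and a controller 3. Then 3 is incomparable with both ends, or $2\prec3$, or $3\prec1$. The last two cannot both hold, by acyclicity. These cases give A, B and the dual of B.

Suppose next that (S1) holds, and that the links $i\to j$ and $i'\to j'$ have incomparable receivers. Then $i'\preceq j$ and $i\preceq j'$. Two equalities would form a cycle. One equality gives C, and none gives D.

It remains to find, for each type, a plant with $\bar J(P)\ne\bar J(P^T)$. All lower bounds below are uniform in $n$.

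### B. Type A

Let $u_1,r,e\in\mathbb R^2$ and $1+\sigma^2=\epsilon^{-2}$. Take
$$y_1=m,\qquad y_2=u_1+\sigma r+e,\qquad y_3=r,\qquad z=(\epsilon u_1,\ m+u_2+u_3).$$
Put $p=\|u_1\|$ and $d=\|m+u_2+u_3\|$. By moving a constant into $u_2$, assume $\mathbf Eu_3=0$.

Since $m+u_2$ is a function of $(m,\sigma r+e)$, Proposition 1.3 gives $d\ge\epsilon\|u_3\|$. Thus $\|u_2\|\le1+d+d/\epsilon$. Parts 1 and 2 of the same proposition give $\|\mathbf E[m|y_2]\|\le\epsilon p$. As $\langle m,u_3\rangle=0$,
$$1-d\le|\langle m,u_2\rangle|\le\epsilon p(1+d)+pd .$$
If the cost $\epsilon^2p^2+d^2$ were at most $\epsilon$, then $d,\epsilon p\le\sqrt\epsilon$ and $pd\le\frac12$. This is impossible for $\epsilon\le1/25$. Hence $\bar J(P)\ge\epsilon$.

The dual, with $a\in\mathbb R^2$, is
$$y_2=y_3=s,\qquad y_1=u_2+\epsilon a,\qquad z=(s+u_1,\ \sigma u_2+u_3,\ u_2).$$
Controller 3 can play $-\sigma u_2$, whatever code controller 2 uses. What remains is the transmission of a Gaussian source over two Gaussian channels. Shannon's source–channel theorem [14], at power $\Pi=\epsilon^{4/3}$, gives
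$$\bar J(P^T)\le\Pi+(1+\Pi/(2\epsilon^2))^{-2}\le5\epsilon^{4/3}.$$
The ratio of the two costs is therefore unbounded.

### C. Types B and C

Take, respectively,
$$\begin{aligned}
P_B:\quad& y_1=\sigma r+s,\quad y_2=(r,\ \delta(u_1+e)+e'),\quad y_3=e',\\
& z=\big(u_1,\ \tfrac{s}{2\delta}+u_2,\ 2s+u_3\big);\\[3pt]
P_C:\quad& y_1=(r,m),\quad y_2=\sigma r+s+\delta u_1,\quad y_3=u_2+e,\\
& z=\big(u_1,\ \tfrac{m}{2\delta}+u_2,\ 2s+u_3\big).
\end{aligned}$$
Call the cost per copy minus $1/(4\delta^2)$ the *excess*. Limits are taken as $\delta\to0$ and then $\sigma\to\infty$. We show that the optimal excess has upper limit strictly below 3 for both plants, and lower limit at least 3 for both duals.

**Upper bound.** Call controller 1 of $P_B$, or controller 2 of $P_C$, the encoder, and write $u$ for its action. The other of controllers 1 and 2 is the helper. Let $R=r$ in $P_B$ and $R=(r,m)$ in $P_C$. The encoder sees $b+s$, where $b$ is a function of $R$. Controller 3 knows $R$ and $y=u+e$.

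Put $\beta=\exp(-18)$ and fix a small $\alpha>0$. With $\xi\sim\mathcal N(0,1)$ and $q_2\sim\mathcal N(0,1-\alpha^2(1-2\beta))$ independent of everything else, let
$$q_1=b+s+\xi,\qquad \varphi=\sqrt2\sin 3q_1,\qquad u=q_2+\alpha\varphi,\qquad u_3=b-q_1 .$$
Put $\psi=3\sqrt{2\beta}\cos3\sigma r$. The helper plays
$$u_2=-\tfrac\alpha2\psi\cdot(\delta y+e')\quad\text{in }P_B,\qquad u_1=-\tfrac\alpha2\psi\, m\quad\text{in }P_C .$$
Since $\mathbf E[\varphi|R]=\sqrt{2\beta}\sin3b$, we have
$$\mathbf E\varphi^2\to1,\qquad \mathbf E\,\mathrm{Var}(\varphi|R)\to1-\beta,\qquad \mathbf E\psi^2\to9\beta .$$

Proposition 2 implements $u_3$ if $I(q;y|R)>\frac12\log2$, with $q=(q_1,q_2)$ and $g$ its true conditional density given $(R,y)$. Let $N=2-\alpha^2(1-2\beta)$. Then
$$I(q;y|R)=\tfrac12\log N+\frac{\alpha^2\,\mathbf E\,\mathrm{Var}(\varphi|R)}{2N}-\mathbf E\,\mathsf D\big(P_{y|R}\,\big\|\,\mathcal N(\mathbf E[y|R],N)\big).$$
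The divergence is at most the chi-square divergence $\mathbf E\exp(\alpha^2\tilde\varphi\tilde\varphi'/N)-1$, where $\tilde\varphi,\tilde\varphi'$ are conditionally independent centered copies of $\varphi$. This is $O(\alpha^4)$ uniformly, because $\varphi$ is bounded. In the limit, the information is therefore $\frac12\log2+\alpha^2\beta/4+O(\alpha^4)$, which suffices for small $\alpha$.

Now $\mathbf Eu^2\to1+2\alpha^2\beta$ and $\mathbf E(2s+u_3)^2=2$. The helper's squared action contributes $9\alpha^2\beta/4$ in the limit. At $\delta=0$,
$$\mathbf E[s\varphi|r]=\mathbf E[d\varphi/dq_1\,|\,r]=\psi .$$
So the cross term, which is $\mathbf E[su_2]/\delta$ in $P_B$ and $\mathbf E[mu]/\delta$ in $P_C$, tends to $-9\alpha^2\beta/2$. The excess tends to $3-\alpha^2\beta/4$.

**Lower bound.** In the duals, one action must be almost exactly predictable by another controller. The next proposition shows that such an action cannot use its fluctuation as quantization noise.

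**Proposition 5.** For every $\eta>0$ there is $\epsilon>0$ such that the following holds for all $n$. Let $c\sim\mathcal N(0,I_n)$, let $t\in\mathbb R^n$ be a function of $c$, and let $(W,y)$ be jointly distributed with $c$. Let $v$ be a function of $y$, and put $M=\mathbf E[v|c]$. If
$$\mathbf E\,\mathsf D(P_{y|c,W}\|\mathcal N(t,I))\le n\epsilon,\qquad \|v-\mathbf E[v|c,W]\|^2\le\epsilon,\qquad \|v-M\|^2\le6,$$
then $\|t\|^2+\|2c+M\|^2\ge3-\eta$.

*Proof.* We build several replicas of $y$ that together carry little more information than one. Fix $\tau\in(0,1)$. Given $c$, let $Q$ be the joint law of $y_0\sim\mathcal N(t,(1-\tau)I)$ and $y_0+\sqrt\tau g$, with $g$ an independent standard Gaussian.

Condition on $(c,W)$, and let $d=\mathsf D(P_{y|c,W}\|\mathcal N(t,I))$. Draw $\tilde y$ given $y$ from the backward kernel of $Q$. By the chain rule,
$$\mathsf D(P_{\tilde y}\|P_{y_0})+\mathbf E\,\mathsf D(P_{y|\tilde y}\|\mathcal N(\tilde y,\tau I))=d .$$
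By Proposition 1.4, we can couple $\tilde y$ to $y_0$ with $\mathbf E|\tilde y-y_0|^2\le2d$, and with $y$ independent of $y_0$ given $\tilde y$.

Every law $\mu$ satisfies
$$\mathsf D(\mu\|\mathcal N(y_0,\tau I))\le2\,\mathsf D(\mu\|\mathcal N(\tilde y,\tau I))+|\tilde y-y_0|^2/\tau .$$
To see this, expand the Gaussian density ratio, and bound the distance from the mean of $\mu$ to $\tilde y$ by Proposition 1.4. Hence
$$\mathbf E\,\mathsf D(P_{y|\tilde y}\|\mathcal N(y_0,\tau I))\le4d/\tau.\tag{4}$$

Given $c$, draw $y_0,W_1,\dots,W_k$ independently. From each $(c,y_0,W_l)$, generate $y^{(l)}$ by this coupling, independently over $l$. Every $(c,W_l,y^{(l)})$ has the law of $(c,W,y)$. By (4) and Proposition 1.2,
$$I(c;y^{(1)},\dots,y^{(k)})\le\frac n2\log\Big(1+\frac{\|t\|^2}{1-\tau}\Big)+\frac{4kn\epsilon}{\tau}.$$
The average $\bar v$ of the $v(y^{(l)})$ satisfies $\|\bar v-M\|\le\sqrt\epsilon+\sqrt{6/k}$. Take $\tau=\epsilon^{1/3}$ and $k=\lceil\epsilon^{-1/3}\rceil$. Proposition 1.1, applied to $-\bar v/2$, gives
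$$\|2c+M\|^2\ge\frac4{1+\|t\|^2}-o(1)$$
as $\epsilon\to0$, uniformly in $n$ and $t$. Finally, $\Pi+4/(1+\Pi)\ge3$ for all $\Pi\ge0$. ∎

In $P_B^T$, the disturbances are $(a,m,c)$. Controller 3 chooses $\mu(c)$, and controller 2 chooses $(\rho,\nu)$ from $(c,m)$. Controller 1 chooses $v$ from $y=\delta\nu+a$. The output is
$$z=\big(\sigma v+\rho,\ \tfrac m{2\delta}+2c+v,\ \delta\nu,\ \nu+\mu\big).$$
Put $W=m$, $t=\delta\,\mathbf E[\nu|c]$, $p=\|\nu-\mathbf E[\nu|c]\|$ and $\Delta=\|v-M\|$. The mean divergence in Proposition 5 equals $n\delta^2p^2/2$. By Proposition 1,
$$|\langle m,v\rangle|=|\langle\mathbf E[m|c,y],v-M\rangle|\le\delta p\Delta .$$
So the excess is at least
$$\|t\|^2+\|2c+M\|^2+\tfrac12(p^2+\Delta^2)+\sigma^2\|v-\mathbf E[v|c,W]\|^2.\tag{5}$$

In $P_C^T$, the disturbances are $(a',a,c)$. Controller 3 chooses $t(c)$, and controller 2 chooses $v$ from $y=t+a$. Controller 1 chooses $(\rho,\mu)$ from $c$ and $W=\delta v+a'$. The output is
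$$z=\big(\sigma v+\rho,\ 2c+v,\ t,\ \tfrac a{2\delta}+\mu\big).$$
The mean divergence now equals $I(a;W|c)\le n\delta^2\Delta^2/2$. Thus $\|\mathbf E[a|c,W]\|^2\le\delta^2\Delta^2$, and the excess is at least
$$\|t\|^2+\|2c+M\|^2+\tfrac34\Delta^2+\sigma^2\|v-\mathbf E[v|c,W]\|^2.\tag{6}$$

In either case, suppose the excess is at most 3. Then (5) or (6) gives the hypotheses of Proposition 5 with $\epsilon=3\max(\delta^2,\sigma^{-2})$. The excess is therefore at least $3-o(1)$, and duality fails for types B and C.

### D. Type D

Take
$$\begin{aligned}
&y_1=s_1,\qquad y_2=s_2,\qquad y_3=u_2+e,\qquad y_4=u_1+e+\epsilon e',\\
&z=(u_1,\ u_2,\ s_1+s_2+u_3,\ \sigma(u_3-u_4)).
\end{aligned}$$
Fix $\epsilon>0$, let $\sigma\to\infty$, and take strategies of cost at most 2 per copy. Then $\|u_3-u_4\|\to0$. Put $V=\mathbf E[u_3|s_1,s_2]$. Proposition 1.3, applied conditionally on $(s_1,s_2)$, gives $\|u_3-V\|\to0$, and hence $\|u_4-V\|\to0$.

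Let $M_l=\mathbf E[V|s_l]$. The variable $\mathbf E[u_4|s_1,e,e']$ is a function of $y_4$, and lies within $\|u_4-V\|$ of $M_1$. Likewise, $\mathbf E[u_3|s_2,e]$ is a function of $y_3$ within $\|u_3-V\|$ of $M_2$. Orthogonal projection and Proposition 1 give
$$\|s_1+s_2+u_3\|^2\ge\sum_{l=1}^2\|s_l+M_l-\mathbf EV\|^2\ge\sum_{l=1}^2\frac1{1+\|u_l\|^2}-o(1).$$
Since $\Pi+1/(1+\Pi)\ge1$, we get $\liminf_{\sigma\to\infty}\bar J(P)\ge2$.

The dual is
$$\begin{aligned}
&y_3=\sigma r+s,\qquad y_4=-\sigma r,\qquad y_1=u_4+e_1,\qquad y_2=u_3+e_2,\\
&z=(s+u_1,\ s+u_2,\ u_3+u_4,\ \epsilon u_4),
\end{aligned}$$
where controller 1 knows $y_3$ and controller 2 knows $y_4$. Let $\chi(x)$ be the distance from $x$ to $2L\mathbb Z$, and play
$$u_3=k\chi(\sigma r+s),\qquad u_4=-k\chi(\sigma r).$$
Then $|u_3+u_4|\le k|s|$ and $|u_4|\le kL$.

For large $\sigma$, the two arguments lie on the same linear piece of $\chi$, except with probability $O(1/L)$. On that event $u_3+u_4=\pm ks$, and controllers 1 and 2 both know the sign. Each can form $u_3+u_4+e_l$ and apply the corresponding linear estimator of $s$. The cost is at most
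$$k^2+\frac2{1+k^2}+\epsilon^2k^2L^2+o(1),$$
where $o(1)$ vanishes as $\sigma\to\infty$ and then $L\to\infty$. At $k^2=\sqrt2-1$, the first two terms sum to $2\sqrt2-1<2$. Choose $L$ large, then $\epsilon$ small, then $\sigma$ large. This gives $\bar J(P^T)<\bar J(P)$ and completes the proof of Theorem 2. ∎

## VII. Conclusion

For finite teams with partially ordered information, partial nestedness is exactly the condition under which transposition preserves the optimal cost of every plant. In the many-copy limit, the exact condition is that the signaling links be serial. Nearly optimal strategies are then transposed by exchanging each sender's quantization noise with its receiver's prediction error.

We have shown that the ratio of the two costs is unbounded for type A. The worst ratio for types B, C and D is not determined here. Nor have we shown that the condition in Corollary 1 remains necessary when only time-invariant plants are allowed.

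## References

[1] A. Gattami and S. Mitter, "Optimal control and estimation of partially nested interconnected systems," arXiv:1205.1907, 2012.

[2] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems, Part I," *IEEE Trans. Automat. Control*, 1972.

[3] A. Lamperski and L. Lessard, "Optimal decentralized state-feedback control with sparsity and delays," *Automatica*, 2015.

[4] T. Tanaka and P. A. Parrilo, "Optimal output feedback architecture for triangular LQG problems," arXiv:1403.4330, 2014.

[5] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, 1968.

[6] S. Mitter and A. Sahai, "Information and control: Witsenhausen revisited," in *Learning, Control and Hybrid Systems*, Springer, 1999.

[7] P. Grover and A. Sahai, "Witsenhausen's counterexample as assisted interference suppression," *Int. J. Syst. Control Commun.*, 2010.

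[8] M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, 1983.

[9] P. Grover, A. B. Wagner, and A. Sahai, "Information embedding and the triple role of control," *IEEE Trans. Inf. Theory*, 2015.

[10] C. Choudhuri and U. Mitra, "On Witsenhausen's counterexample: the asymptotic vector case," *IEEE Information Theory Workshop*, 2012.

[11] A. Raja, V. M. Prabhakaran, and P. Viswanath, "Reciprocity in linear deterministic networks under linear coding," arXiv:0907.1432, 2009.

[12] S. Vishwanath, N. Jindal, and A. Goldsmith, "Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels," *IEEE Trans. Inf. Theory*, 2003.

[13] R. Dougherty and K. Zeger, "Nonreversibility and equivalent constructions of multiple-unicast networks," *IEEE Trans. Inf. Theory*, 2006.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[15] H. Gebelein, "Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung," *Z. Angew. Math. Mech.*, 1941.

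[16] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[17] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, 2021; arXiv:1812.03616.
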